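# Complete Classes and Optimal Power for Valid Tests using Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison (2012) gave two corrections that turn an importance sampling approximation into a valid p-value. We ask which other valid tests can be built from the same simulation output, and which of them is best. Against monotone alternatives, every valid test is matched or beaten by one that divides the unnormalized corrected p-value by an e-value. With $n$ Monte Carlo samples, the randomized unnormalized test is admissible at level $\alpha$ exactly when $(n+1)\alpha<1$. We find the least power that any valid test must lose relative to the exact test, including the constant in the leading $1/n$ term. We also construct a test that is valid for every $n$ and attains this bound. If the weights are known only up to a constant, the self-normalized correction is optimal. If they are known exactly, the optimal test can need an arbitrarily small fraction of the samples needed by either correction, and it can use control variates. Without a known bound on the weights, however, a valid test cannot always match the usual regression estimator.

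## 1 Introduction

Let $X$ be the data, $P$ the null distribution and $t$ a test statistic. The exact p-value is $p(X)=P\{x:t(x)\ge t(X)\}$. Suppose that it is approximated using an i.i.d. sample $Y_1,\dots,Y_n$ from a proposal distribution $Q$, with $P\ll Q$ and weights $w=dP/dQ$. Put $Y_0=X$, $m=n+1$ and $\bar w=m^{-1}\sum_{i=0}^n w(Y_i)$. Harrison (2012) proved that
$$
\widehat p_*=\frac1m\sum_{i=0}^n w(Y_i)\,\mathbf 1\{t(Y_i)\ge t(X)\}
\qquad\text{and}\qquad
\widetilde p_*=\frac{\widehat p_*}{\bar w}
$$
are *valid*: under the null hypothesis, each is at most $\alpha$ with probability at most $\alpha$, for all $P$, $Q$, $t$ and $n$. In his simulations neither is uniformly more accurate than the other. This raises the question studied here. What are all the tests with this guarantee, and does any of them have more power?

The two corrections turn out to be members of a large family. For example,
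$$
\frac{\widehat p_*}{\prod_{i=0}^n\bigl(1+\lambda\{w(Y_i)-1\}/m\bigr)}\tag{1}
$$
is a valid p-value for every $\lambda\in[0,m]$. The choice $\lambda=0$ gives $\widehat p_*$, and $\lambda=1$ behaves like $\widetilde p_*$ for large $n$. If $A$ is the rejection region of the exact level $\alpha$ test, then the best choice is
$$
\lambda_*=\frac{\bigl(\mathrm E_P[w\mid A]-1\bigr)_+}{\mathrm E_P[w]-1}.\tag{2}
$$
We show that, after randomization at the boundary, this choice is optimal to order $1/n$ among *all* valid tests. The competitors include tests designed for the true proposal and the true alternative. Estimating $\lambda_*$ costs nothing to this order and preserves exact validity.

Later work has widened the scope of the validity guarantee. The statistic $\widetilde p_*$ is also the weighted conformal p-value (Tibshirani et al., 2019); see Barber and Tibshirani (2025) for a general framework and Glazer and Stark (2024) for confidence intervals. For direct sampling, the power of the Monte Carlo test was studied by Hope (1968), Jöckel (1986), Hall and Titterington (1989) and Cha et al. (2026). Regression adjustments of importance sampling estimates are classical (Hesterberg, 1995; Owen and Zhou, 2000), but they come with no finite-sample guarantee on the level of a test. We know of no earlier sharp power bound over all valid importance sampling tests, and no exactly valid test that attains the efficiency of these adjustments.

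## 2 Main results

A procedure that could compute freely with $P$ would simply use the exact test. We therefore consider procedures that see only the simulation output.

Summarize $Y_i$ by $Z_i=(T_i,W_i,G_i)$, where $T_i=t(Y_i)$, $W_i$ is the weight, and $G_i\in[-1,1]^d$ is a vector of control variates. The case $d=0$ is allowed. From now on $Q$ denotes the law of $Z_1$, and the null law of $Z_0$ is $P(dz)=w\,Q(dz)/\mathrm E_QW$. A *model* is a set of laws $Q$ with $0<\mathrm E_QW<\infty$. We use three:

- $\mathcal Q_u$ (weights known up to a constant): all such laws, with $d=0$.
- $\mathcal Q_e$ (exact weights): the laws with $\mathrm E_QW=1$ and $\mathrm E_QG=0$.
- $\mathcal Q_b$ (exact, bounded weights): the laws in $\mathcal Q_e$ with $W\le B$, for a known $B$.

Fix $\alpha\in(0,1)$. A *test* is a measurable function $\phi(\mathbf z)\in[0,1]$ of $\mathbf z=(z_0,\dots,z_n)$, giving the probability of rejection. An expectation $\mathrm E$ without a subscript treats $Z_0,\dots,Z_n$ as i.i.d. from $Q$. The size of $\phi$ is then $\mathrm E[W_0\phi(\mathbf Z)]/\mathrm EW$. The test is *valid* if its size is at most $\alpha$ for every $Q$ in the model.

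A *monotone alternative* gives $Z_0$ a density $L(T)$ with respect to $P$, where $L$ is nondecreasing. The power against it is $\mathrm E[W_0L(T_0)\phi(\mathbf Z)]/\mathrm EW$.

Call a function of $\mathbf z$ *symmetric* if it is invariant under permutations of all $m$ entries. For symmetric $b\ge0$, let $\psi_b$ be the test that rejects when
$$
\frac1m\sum_{i=0}^n w_i\bigl(\mathbf 1\{t_i>t_0\}+\xi\,\mathbf 1\{t_i=t_0\}\bigr)\le b(\mathbf z),
$$
where $\xi$ is an independent uniform variable on $[0,1]$. With $\xi=1$ the left side is $\widehat p_*$. Thus $\psi_\alpha$ and $\psi_{\alpha\bar w}$ are the randomized forms of Harrison's two tests.

**Theorem 1.** *Consider any model.*

*(a) Let $e\ge0$ be symmetric, with $\mathrm E\,e(\mathbf Z)\le\mathrm EW$ for every $Q$ in the model. Then $\psi_{\alpha e}$ is valid. In particular $\widehat p_*/e$, read as $\infty$ when $e=0$, is a valid p-value.*

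*(b) For every valid test $\phi$ there is such an $e$ for which $\psi_{\alpha e}$ has the same size as $\phi$ and at least the same power. This holds simultaneously for all $Q$ and all monotone alternatives.*

With exact weights, the condition in (a) says that $e$ is an e-value for the hypothesis that the pooled sample is i.i.d. from a law in the model. Harrison's corrections are $e=1$ and $e=\bar w$. The product in (1) is the familiar betting statistic for a mean (Kaplan, 1987; Waudby-Smith and Ramdas, 2024).

The proof of Theorem 1 is a short extension of Harrison's symmetrization argument. The statement resembles Vovk's (2020) factorization of evidence against the i.i.d. hypothesis. It also resembles the ratio of a p-value to an independent e-value (Ignatiadis et al., 2024), although here the two are dependent.

Call a valid test $\phi$ *admissible* if no valid $\phi'\ge\phi$ is strictly larger at some point with $w_0>0$.

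**Theorem 2.** *In the model $\mathcal Q_e$ with $d=0$, the test $\psi_{\alpha\bar w}$ is admissible. The test $\psi_\alpha$ is admissible if and only if $(n+1)\alpha<1$. When $(n+1)\alpha\ge1$, it is strictly improved by $\psi_b$, where*
$$
b(\mathbf z)=\alpha+\frac1{m^2}\sum_{k=0}^n(w_k-1)\,\mathbf 1\Bigl\{\sum_{i\ne k}w_i\le m\alpha-1\Bigr\}.\tag{3}
$$

The condition $(n+1)\alpha<1$ says that the usual direct sampling p-value cannot reach $\alpha$. This is the accelerated regime for which $\widehat p_*$ was recommended. Leave-one-out terms of the kind in (3) also appear in tests for a nonnegative mean (Zhu and Duchi, 2026).

To compare powers, fix $Q$ in one of the three models, with $\mathrm EW=1$. In $\mathcal Q_u$ this loses nothing, because that model is invariant under rescaling of the weights. We assume the following.

**(R)** The law of $T$ under $P$ is continuous, so the exact p-value $U$ is uniform under $P$. The alternative has density $\ell(U)$ with respect to $P$, where $\ell$ is nonincreasing and differentiable at $\alpha$, with $\kappa=-\ell'(\alpha)>0$. Both $W$ and $W\ell(U)$ have finite variance under $Q$.

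The exact test rejects on $A=\{U\le\alpha\}$ and has power $\int_0^\alpha\ell$. Let $\operatorname{Loss}(\phi)$ be this power minus the power of $\phi$. With $V=(W-1,G)$, define
$$
v(\beta)=\operatorname{Var}_Q\bigl(W\mathbf 1_A-\beta^\top V\bigr),\qquad v_*=\min_{\beta\in\mathcal B}v(\beta),
$$
where
$$
\mathcal B=\{\alpha\}\ \text{ in }\mathcal Q_u,\qquad
\mathcal B=[0,\infty)\times\mathbb R^d\ \text{ in }\mathcal Q_e,\qquad
\mathcal B=\mathbb R^{d+1}\ \text{ in }\mathcal Q_b .
$$
We abbreviate $v(\alpha,0,\dots,0)$ to $v(\alpha)$.

**Theorem 3.** *Under (R), every sequence of valid tests $\phi_n$ satisfies*
$$
\liminf_{n\to\infty}\,n\operatorname{Loss}(\phi_n)\ \ge\ \kappa v_*/2 .
$$

The bound holds at each individual $Q$, and the tests may be chosen with knowledge of $Q$ and $\ell$. Thus superefficiency is impossible.

The following test attains the bound in $\mathcal Q_e$ and $\mathcal Q_b$. Set aside $Z_1,\dots,Z_{n_0}$ as a pilot sample, where $n_0=\lceil\sqrt n\,\rceil$, and put $m_1=n-n_0+1$. For $1\le j\le n_0$ define
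$$
\widehat y_j=W_j\,\mathbf 1\Bigl\{\frac1{n_0}\sum_{i=1}^{n_0}W_i\mathbf 1\{T_i\ge T_j\}\le\alpha\Bigr\}-\alpha .
$$
Let $\widehat\beta$ minimize $\sum_{j}(\widehat y_j-\beta^\top V_j)^2$ over those $\beta\in\mathcal B$ with $\|\beta\|_1\le\alpha\sqrt{m_1}/B$. In $\mathcal Q_e$, take $B=1$ in this constraint. If there are several minimizers, use the one of least Euclidean norm. Finally, let $\phi_n^\star$ be the test $\psi_{\alpha e}$ applied to the $m_1$ points $Z_0,Z_{n_0+1},\dots,Z_n$, with
$$
e=\prod_{i\in\{0,\,n_0+1,\dots,n\}}\Bigl(1+\frac{\widehat\beta^\top V_i}{\alpha m_1}\Bigr).\tag{4}
$$

**Theorem 4.** *In $\mathcal Q_e$ and $\mathcal Q_b$, the test $\phi_n^\star$ is valid for every $n\ge1$. Under (R),*
$$
n\operatorname{Loss}(\phi_n^\star)\to\frac{\kappa v_*}2,\qquad
n\operatorname{Loss}(\psi_\alpha)\to\frac{\kappa\,v(0)}2,\qquad
n\operatorname{Loss}(\psi_{\alpha\bar w})\to\frac{\kappa\,v(\alpha)}2 .
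$$
*The last limit also holds in $\mathcal Q_u$, so $\psi_{\alpha\bar w}$ attains the bound of Theorem 3 in that model.*

All four theorems are proved in the Appendix. Validity never requires (R). The optimal test does not involve $\ell$, so one test is optimal against all the alternatives in (R).

## 3 Practical considerations

Each loss in Theorem 4 is $\kappa v/(2n)$ to first order. Hence a ratio of two values of $v$ is the limiting ratio of the Monte Carlo sample sizes needed for equal power.

Suppose that $d=0$ and that the weights are not constant. Put $a=\mathrm E_P[w\mathbf 1_A]$ and $s=\mathrm E_P[w]$. Then
$$
v(\beta)=a-\alpha^2-2\beta(a-\alpha)+\beta^2(s-1).
$$
In $\mathcal Q_e$ the minimum is at $\beta=\alpha\lambda_*$, with $\lambda_*$ as in (2), and
$$
v_*=a-\alpha^2-\frac{(a-\alpha)_+^2}{s-1}.\tag{5}
$$
This settles the choice between the two corrections when the weights are exact:

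- The unnormalized correction is optimal if and only if $\mathrm E_P[w\mid A]\le1$. A proposal aimed at the rejection region will typically satisfy this.
- The self-normalized correction is optimal if and only if $\mathrm E_P[w\mid A]=\mathrm E_P[w]$.
- In every other case, $\phi_n^\star$ is strictly better than both.

The positive part in (5) is the price of validity. The variance of the ordinary regression estimator is given by the same formula without it. A negative coefficient would treat a small value of $\bar w$ as a reason to reject more often. But $\bar w$ is also small when the proposal almost never visits some part of the null distribution. As in Bahadur and Savage (1956), no finite sample can exclude that possibility. A known bound on the weights does exclude it, which is why $\mathcal B$ is larger in $\mathcal Q_b$.

The price can be large. Suppose that $w$ equals $w_1$ on $A$ and $w_2>w_1$ off $A$. Then $W\mathbf 1_A$ is an affine function of $W$, so the regression variance is zero. Yet every test that is valid in $\mathcal Q_e$ has $\liminf n\operatorname{Loss}\ge\kappa\alpha(w_1-\alpha)/2>0$.

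Randomization through $\xi$ is used in the optimality statements. An investigator who prefers to avoid it can report $\widehat p_*/e$. With $e$ as in (4), and $\widehat p_*$ computed without the pilot sample, this p-value is valid at every level.

## 4 Applications

### 4.1 Shifted Gaussians

Take the null distribution $N(0,1)$, the proposal $N(\mu,1)$ and $t(x)=x$, as in one of Harrison's examples. Every alternative $N(\delta,1)$ with $\delta>0$ satisfies (R). Here $s=\exp(\mu^2)$ and $a=s\{1-\Phi(z_{1-\alpha}+\mu)\}$. Table 1 evaluates the formulas of Section 3.

**Table 1.** Loss constants at $\alpha=0.05$ in the model $\mathcal Q_e$.

| $\mu$ | unnormalized, $v(0)$ | self-normalized, $v(\alpha)$ | optimal, $v_*$ |
|---:|---:|---:|---:|
| $1$ | 0.0086 | 0.017 | 0.0086 |
| $0$ | 0.0475 | 0.0475 | 0.0475 |
| $-1$ | 0.70 | 0.64 | 0.45 |
| $-2$ | 34.9 | 31.5 | 12.2 |
| $-3$ | 7390 | 6670 | 647 |

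As $\mu\to-\infty$ we have $a/s\to1$. Therefore $v(0)/a\to1$ and $v(\alpha)/a\to(1-\alpha)^2$, while $v_*/a\to0$. The gain over both corrections is unbounded. Negative values of $\mu$ arise whenever one sample is reused for nulls on both sides of the proposal, as happens when tests are inverted to form a confidence interval.

### 4.2 Mixture proposals

Let the proposal be $\sum_j\pi_jQ_j$, and let $f_j$ be the density of $Q_j$ with respect to it. Then $G_j=\pi_j(f_j-1)$ has mean zero and lies in $[-1,1]$. Suppose that $P\ll Q_j$ on $A$, with weights $w_j$. Choosing $\beta^\top V=\alpha(f_j-1)$ and using $f_j\le1/\pi_j$ gives
$$
v_*\le\mathrm E_Q\bigl[f_j^2(w_j\mathbf 1_A-\alpha)^2\bigr]\le\pi_j^{-1}\operatorname{Var}_{Q_j}(w_j\mathbf 1_A).
$$
This calculation is due to Owen and Zhou (2000), and Theorem 4 transfers it to an exactly valid test. To order $1/n$, the test $\phi_n^\star$ does at least as well as $\psi_\alpha$ would do with $\pi_jn$ samples from $Q_j$, for every such $j$.

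The unnormalized correction has no such guarantee. If $Q_j=P(\cdot\mid A)$ and the other components avoid $A$, then $v_*=0$ but $v(0)=\alpha^2(1/\pi_j-1)$.

### 4.3 Direct sampling

If $W\equiv1$ and $d=0$, then $v_*=\alpha(1-\alpha)$. The ordinary randomized Monte Carlo test is thus optimal to order $1/n$, with no restriction to rank tests.

Now suppose that a simpler statistic has a rejection region $A'$ whose null probability is known to be $\alpha$. Taking $G=\mathbf 1_{A'}-\alpha$ gives $v_*\le P(A\,\triangle\,A')$. A good surrogate statistic therefore removes most of the Monte Carlo loss, and a poor one does no harm to this order.

## 5 Discussion

Each of Harrison's corrections is optimal in a natural setting. The self-normalized correction is optimal when the normalizing constant is unknown. The unnormalized correction is optimal when the weights are exact, average at most one over the rejection region under the null, and nothing else is known. Further information, such as a bound on the weights or a control variate, can be put to use through the denominator $e$ without losing validity.

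Theorems 1 and 2 hold for each $n$, but Theorems 3 and 4 keep $\alpha$ fixed and assume finite variances. They do not describe the power when $n\alpha$ stays bounded or when the weights have infinite variance. We have not studied how large $n$ must be for the gains in Table 1 to appear, and for $\mu=-3$ it will be very large. The denominator (4) is also tuned to one level. It would be useful to have a single p-value that is optimal at all levels at once.

## Appendix A. Proofs

Let $\mathbf z^k$ denote $\mathbf z$ with entries $0$ and $k$ exchanged. An *upper interval* is an interval $I\subseteq\mathbb R$ that is unbounded above. We start with a randomized form of Harrison's basic lemma.

**Lemma 5.** *For every symmetric $b\ge0$ and every upper interval $I$,*
$$
\frac1m\sum_{k=0}^n w_k\mathbf 1\{t_k\in I\}\,\psi_b(\mathbf z^k)=\min\Bigl\{b(\mathbf z),\ \frac1m\sum_{k=0}^n w_k\mathbf 1\{t_k\in I\}\Bigr\}.
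$$

*Proof.* Group the indices by the value of $t_k$. Consider one group. Let $x$ be its total weight divided by $m$, and let $y$ be the same quantity for all higher groups together. If this group lies in $I$, it contributes
$$
x\Pr(y+\xi x\le b)=\min(b,y+x)-\min(b,y)
$$
to the left side. These contributions telescope. ∎

For a test $\phi$, let $b_\phi(\mathbf z)$ be the average of $w_0\phi(\mathbf z)$ over all permutations of $\mathbf z$. Then $b_\phi$ is symmetric and $0\le b_\phi\le\bar w$. By exchangeability, the size of $\phi$ is $\mathrm E\,b_\phi/\mathrm EW$. Lemma 5 with $I=\mathbb R$ gives
$$
b_{\psi_b}=\min(b,\bar w).\tag{6}
$$

### A.1 Proof of Theorem 1

By (6), the size of $\psi_{\alpha e}$ is at most $\alpha\,\mathrm Ee/\mathrm EW\le\alpha$. Moreover, $\widehat p_*/e\le\alpha$ implies that $\psi_{\alpha e}$ rejects for every value of $\xi$. This proves (a).

For (b), put $b=b_\phi$ and $e=b/\alpha$. Validity of $\phi$ gives $\mathrm Ee\le\mathrm EW$, and (6) shows that $\psi_b$ and $\phi$ have the same size.

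Let $I$ be an upper interval. The permutation average of $w_0\mathbf 1\{t_0\in I\}\phi(\mathbf z)$ is at most $b(\mathbf z)$. It is also at most $m^{-1}\sum_kw_k\mathbf 1\{t_k\in I\}$. Lemma 5 therefore gives
$$
\mathrm E[W_0\mathbf 1\{T_0\in I\}\phi]\le\mathrm E[W_0\mathbf 1\{T_0\in I\}\psi_b].
$$
Apply this to $I=\{t:L(t)>y\}$ and integrate over $y>0$. ∎

### A.2 Proof of Theorem 2

Suppose that $\phi'\ge\phi$, with strict inequality at a point $\mathbf x$ whose zeroth weight is positive. Then $b_{\phi'}\ge b_\phi$, with strict inequality at $\mathbf x$. Write $w_0,\dots,w_n$ for the weights of $\mathbf x$.

First take $\phi=\psi_{\alpha\bar w}$. By (6), $\mathrm E\,b_\phi=\alpha$ for every $Q\in\mathcal Q_e$. Give each entry of $\mathbf x$ a small positive mass, and put the remaining mass at one point chosen to make $\mathrm EW=1$. Under this law $\mathrm E\,b_{\phi'}>\alpha$, so $\phi'$ is not valid.

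Next take $\phi=\psi_\alpha$, and suppose that $r=m\alpha<1$. Here
$$
\min(\alpha,\bar w)\le b_{\phi'}\le\bar w .
$$
Strict inequality on the left at $\mathbf x$ forces $\sum_iw_i>r$ and $b_{\phi'}(\mathbf x)=\alpha+\eta$ for some $\eta>0$.

Choose $\delta\in(0,1/m)$ with $1-\delta\sum_iw_i>r$. For $\theta>0$, let $Q_\theta$ give mass $\delta\exp\{-\theta(r-w_i)_+\}$ to the $i$th entry of $\mathbf x$, adding masses when entries coincide. Put the remaining mass at one point chosen to make $\mathrm EW=1$. The weight of this last point exceeds $r$.

Since $\sum_i\min(w_i,r)\ge r$, we have $\sum_i(r-w_i)_+\le nr$. So the sample equals $\mathbf x$ with probability at least $\delta^m\exp(-\theta nr)$.

On the other hand, $b_{\phi'}<\alpha$ is possible only when the sampled weights sum to less than $r$. Such a sample consists of entries of $\mathbf x$, and is described by one of at most $m^m$ sequences of indices. As there are finitely many, their weight sums are all at most $r-\epsilon$, for some $\epsilon>0$ that does not depend on $\theta$. Each has probability at most $\delta^m\exp\{-\theta(nr+\epsilon)\}$. Hence
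$$
\mathrm E\,b_{\phi'}-\alpha\ \ge\ \delta^m\exp(-\theta nr)\bigl\{\eta-\alpha m^m\exp(-\theta\epsilon)\bigr\}.
$$
This is positive for large $\theta$, so $\phi'$ is not valid.

Finally, suppose that $m\alpha\ge1$, and let $b$ be given by (3). Each summand has mean zero by independence, so $\mathrm Eb=\alpha$. Whenever the $k$th indicator equals one, $w_k-1\ge m(\bar w-\alpha)$. It follows that $b\ge\alpha$ if $\bar w\ge\alpha$, and $b\ge\bar w$ otherwise. Thus $b\ge\min(\alpha,\bar w)\ge0$, and $\psi_b$ is valid by Theorem 1.

The statistic defining these tests never exceeds $\bar w$, so $\psi_b\ge\psi_\alpha$. If $w_0>m\alpha$ and the other weights are zero, then $b>\alpha$ and
$$
\psi_b=\min(1,mb/w_0)>m\alpha/w_0=\psi_\alpha .\qquad∎
$$

### A.3 Proof of Theorem 3

We first record two facts that are also used in A.4.

Call a sequence of random variables $N_m$ *regular* if $mN_m^2$ is uniformly integrable. Centered averages of $m$ i.i.d. square-integrable variables are regular, by the central limit theorem and convergence of second moments. So are sequences with $m\mathrm EN_m^2\to0$, and sums of regular sequences. A regular sequence satisfies
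$$
\mathrm E\bigl[N_m^2\mathbf 1\{|N_m|>\epsilon\}\bigr]=o(1/m)\qquad\text{for every }\epsilon>0.\tag{7}
$$
Second, let $\eta_1,\dots,\eta_j$ be i.i.d. with mean zero and variance $\tau/m$, where $j\le m$. Products over distinct sets of indices are orthogonal, so
$$
\mathrm E\Bigl(\prod_i(1+\eta_i)-1-\sum_i\eta_i\Bigr)^2=\Bigl(1+\frac\tau m\Bigr)^j-1-\frac{j\tau}m\le\frac{\tau^2}2\exp(\tau).\tag{8}
$$

The proof applies the Neyman–Pearson argument to a nearby null hypothesis. Put $c=\ell(\alpha)$. By (R), $\ell(u)>c$ for $u<\alpha$ and $\ell(u)<c$ for $u>\alpha$. In particular $c>0$.

**Step 1: a nearby null.** Let $h$ be a bounded function with $\mathrm Eh=0$. In $\mathcal Q_e$, require also that $\mathrm E[hG]=0$ and $\mathrm E[hW]\le0$. In $\mathcal Q_b$, require that $\mathrm E[hG]=0$ and $\mathrm E[hW]=0$.

For $m>\|h\|_\infty$, let $Q'=(1+h/m)Q$ and $\Lambda=\prod_{i=0}^n\{1+h(Z_i)/m\}$. Put $\rho=\mathrm E[hW]$ in $\mathcal Q_u$, and $\rho=0$ in the other two models. We claim that every valid test satisfies
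$$
\mathrm E[W_0\phi\Lambda]\le\alpha(1+\rho/m).\tag{9}
$$

In $\mathcal Q_u$ and $\mathcal Q_b$, this is just validity at $Q'$. In $\mathcal Q_e$ we have $\mathrm E_{Q'}W\le1$ and $\mathrm E_{Q'}G=0$. Mix $Q'$, with probability $\epsilon$, with a point mass that has $G=0$ and weight $\{1-(1-\epsilon)\mathrm E_{Q'}W\}/\epsilon$. The mixture belongs to $\mathcal Q_e$. Validity at the mixture gives $(1-\epsilon)^m\mathrm E[W_0\phi\Lambda]\le\alpha$, and letting $\epsilon\to0$ proves (9).

Since $0\le\phi\le1$, it follows from (9) that the power of $\phi$ is at most
$$
c\alpha(1+\rho/m)+\mathrm E\bigl[W_0\{\ell(U_0)-c\Lambda\}_+\bigr].\tag{10}
$$

**Step 2: expansion of the bound.** Write $\Lambda=\Lambda_1\{1+h(Z_0)/m\}$. The factor $\Lambda_1$ is independent of $Z_0$, has mean one, and is bounded by $\exp\|h\|_\infty$. By (8), $\Lambda_1-1$ is regular and $m\operatorname{Var}\Lambda_1\to\mathrm Eh^2$.

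We have
$$
\{\ell(U_0)-c\Lambda\}_+=\{\ell(U_0)-c\Lambda_1\}_+-\frac cm\,\Lambda_1h(Z_0)\mathbf 1\{\ell(U_0)>c\Lambda_1\}+R,
$$
where $|R|\le(C/m)\mathbf 1\{|\ell(U_0)-c\Lambda_1|\le C/m\}$ for a constant $C$. Now $\Lambda_1\to1$ in probability and $P\{\ell(U)=c\}=0$. By dominated convergence, the expectation in (10) equals
$$
\mathrm E\Psi(c\Lambda_1)-\frac cm\,\mathrm E[hW\mathbf 1_A]+o(1/m),
\qquad\text{where}\quad\Psi(y)=\int_0^1\{\ell(u)-y\}_+\,du .
$$
The right derivative of $\Psi$ at $y$ is minus the length of the set $\{\ell>y\}$. By (R), it equals $-\alpha+(y-c)/\kappa+o(|y-c|)$. Therefore the ratio
$$
\frac{\Psi(y)-\Psi(c)+\alpha(y-c)}{(y-c)^2}
$$
tends to $1/(2\kappa)$ as $y\to c$. It is also bounded, because $\Psi$ is Lipschitz. Regularity of $\Lambda_1-1$ now gives
$$
\mathrm E\Psi(c\Lambda_1)=\Psi(c)+\frac{c^2\,\mathrm Eh^2}{2\kappa m}+o(1/m).
$$
The exact test has power $\Psi(c)+c\alpha$. Substituting in (10), we obtain
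$$
\liminf_n n\operatorname{Loss}(\phi_n)\ \ge\ c\bigl(\mathrm E[hW\mathbf 1_A]-\alpha\rho\bigr)-\frac{c^2}{2\kappa}\,\mathrm Eh^2.\tag{11}
$$

**Step 3: choice of $h$.** Let $\beta_*$ minimize $v$ over $\mathcal B$, and put
$$
r=W\mathbf 1_A-\alpha-\beta_*^\top V .
$$
Then $\mathrm Er=0$ and $\mathrm Er^2=v_*$.

In $\mathcal Q_e$ and $\mathcal Q_b$, the first-order conditions give $\mathrm E[rG]=0$ and $\mathrm E[rW]\le0$, with equality in $\mathcal Q_b$. They also give $\mathrm E[r\,\beta_*^\top V]=0$, and hence $\mathrm E[rW\mathbf 1_A]=v_*$. In $\mathcal Q_u$ we have $r=W(\mathbf 1_A-\alpha)$, so $\mathrm E[rW\mathbf 1_A]-\alpha\mathrm E[rW]=v_*$.

In each model, therefore, $h=\kappa r/c$ satisfies the constraints of Step 1 and makes the right side of (11) equal to $\kappa v_*/2$. This $h$ need not be bounded. However, the map $f\mapsto(\mathrm Ef,\mathrm E[fV])$ is continuous on $L^2(Q)$ and has finite-dimensional range. Bounded functions are dense, so they have the same range. We can thus approximate $h$ in $L^2(Q)$ by bounded functions, and make small bounded corrections to restore the values of $\mathrm Eh$ and $\mathrm E[hV]$. The right side of (11) is continuous on $L^2(Q)$, which completes the proof. ∎

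### A.4 Proof of Theorem 4

A bar denotes an average over the $m$ pooled points.

**Lemma 6.** *Assume (R). For each $m$, let $b\ge0$ be a symmetric function of $\mathbf Z$, possibly depending also on an independent random element. Suppose that $\mathrm Eb=\alpha$ and that, for a fixed $\beta$,*
$$
m\,\mathrm E\bigl(b-\alpha-\beta^\top\bar V\bigr)^2\to0 .
$$
*Then $m\operatorname{Loss}(\psi_b)\to\kappa v(\beta)/2$.*

*Proof.* Put $\widetilde b=\min(b,\bar W)$ and $F(u)=m^{-1}\sum_kW_k\mathbf 1\{U_k\le u\}$.

The variable $N=(b-\alpha)-(\bar W-1)$ is regular, and $b-\widetilde b=\{N-(1-\alpha)\}_+$. By (7), the first two moments of $b-\widetilde b$ are $o(1/m)$. Consequently the size of $\psi_b$ is $\mathrm E\widetilde b=\alpha-o(1/m)$. Also, $\Delta=\widetilde b-F(\alpha)$ is regular, and $m\mathrm E\Delta^2\to v(\beta)$.

Let $D_k=|\psi_b(\mathbf Z^k)-\mathbf 1\{U_k\le\alpha\}|$. Exchangeability and the monotonicity of $\ell$ give
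$$
\operatorname{Loss}(\psi_b)=c(\alpha-\mathrm E\widetilde b)+\mathrm EJ,
\qquad J=\frac1m\sum_kW_k|\ell(U_k)-c|\,D_k .
$$
The first term is $o(1/m)$, so it remains to evaluate $\mathrm EJ$.

Fix $0<\epsilon<\min(\alpha,1-\alpha)$. Each set $\{U\le u\}$ corresponds to an upper interval of values of $T$. Lemma 5 therefore yields
$$
J_\epsilon:=\frac1m\sum_kW_k\min(|U_k-\alpha|,\epsilon)\,D_k
=\int_0^\epsilon\Bigl[\{\widetilde b-F(\alpha+x)\}_++\{F(\alpha-x)-\widetilde b\}_+\Bigr]dx .
$$

Let $\kappa_-$ and $\kappa_+$ be the infimum and supremum of $|\ell(u)-c|/|u-\alpha|$ over $0<|u-\alpha|\le\epsilon$. Let $\Omega$ be the event $F(\alpha-\epsilon)\le\widetilde b\le F(\alpha+\epsilon)$. On $\Omega$, Lemma 5 shows that $W_kD_k=0$ whenever $|U_k-\alpha|>\epsilon$. Thus, with $K=W\{\ell(U)+c\}$,
$$
\kappa_-J_\epsilon\le J\le\kappa_+J_\epsilon+\bar K\,\mathbf 1_{\Omega^c}.\tag{12}
$$
By (7), $\Pr(\Omega^c)=o(1/m)$. The Cauchy–Schwarz inequality then gives
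$$
\mathrm E[\bar K\mathbf 1_{\Omega^c}]\le(1+c)\Pr(\Omega^c)+\bigl\{\Pr(\Omega^c)\operatorname{Var}(K)/m\bigr\}^{1/2}=o(1/m).
$$

Now put $M=\sup_{|x|\le\epsilon}|F(\alpha+x)-F(\alpha)-x|$. The integral formula for $J_\epsilon$ implies
$$
\bigl\{\min(|\Delta|,\epsilon)-M\bigr\}_+^2\ \le\ 2J_\epsilon\ \le\ (|\Delta|+M)^2+M^2 .
$$
To bound $M$, treat the two sides of $\alpha$ separately. Symmetrize with random signs, which costs a factor of 4. Then apply Doob's $L^2$ inequality to the signed partial sums, ordered by $|U_k-\alpha|$, which costs another factor of 4. The result is
$$
m\,\mathrm EM^2\le16\,\omega,\qquad\omega=\mathrm E\bigl[W^2\mathbf 1\{|U-\alpha|\le\epsilon\}\bigr].
$$
By (7) and Minkowski's inequality, every limit point of $2m\mathrm EJ_\epsilon$ lies between
$$
\bigl\{v(\beta)^{1/2}-4\omega^{1/2}\bigr\}_+^2\qquad\text{and}\qquad\bigl\{v(\beta)^{1/2}+4\omega^{1/2}\bigr\}^2+16\omega .
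$$
As $\epsilon\to0$, we have $\omega\to0$ and $\kappa_\pm\to\kappa$. The lemma follows from (12). ∎

Taking $b=\alpha$ and $b=\alpha\bar W$ in Lemma 6 proves the statements about Harrison's two tests.

**Validity of $\phi_n^\star$.** The constraints on $\widehat\beta$ give $\widehat\beta^\top V_i\ge-\alpha\sqrt{m_1}$, so every factor in (4) is nonnegative. Given the pilot sample, $e$ is symmetric and has mean one under every law in the model. Theorem 1 therefore applies conditionally.

**Convergence of $\widehat\beta$.** Put $\Sigma=\mathrm E[VV^\top]$ and $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. Let $\widehat\Sigma=n_0^{-1}\sum_jV_jV_j^\top$, where sums over $j$ run through the pilot sample. The matrix $\Sigma$ may be singular, but $V$ lies in its range almost surely. With $\beta_*$ and $r$ as in A.3, we show that
$$
\mathrm E\|\widehat\beta-\beta_*\|_\Sigma^2\to0.\tag{13}
$$

Choose $C$ so that $\mathrm E[VV^\top\mathbf 1\{|V|\le C\}]\succeq\tfrac34\Sigma$. Apply Hoeffding's inequality to the entries of this truncated matrix. It shows that the event $\Omega'=\{\widehat\Sigma\succeq\Sigma/2\}$ fails with probability exponentially small in $n_0$. Since $\|\widehat\beta\|_\Sigma^2=O(n)$, the complement of $\Omega'$ contributes $o(1)$ to (13).

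The constraint set for $\widehat\beta$ is convex and contains zero, so $\widehat\beta^\top\widehat\Sigma\widehat\beta\le n_0^{-1}\sum_j\widehat y_j^{\,2}$. On $\Omega'$ this gives
$$
\|\widehat\beta\|_\Sigma^2\le\frac2{n_0}\sum_j(W_j^2+1).
$$
The right side is uniformly integrable. It therefore suffices to prove that $\|\widehat\beta-\beta_*\|_\Sigma\to0$ in probability.

The weighted empirical tail function of the pilot sample converges uniformly to the continuous tail function of $T$ under $P$. Hence, for each $\epsilon>0$, eventually $\widehat y_j=W_j\mathbf 1\{U_j\le\alpha\}-\alpha$ for all $j$ with $|U_j-\alpha|>\epsilon$. Since $\omega\to0$ as $\epsilon\to0$, the mean squared difference between these two quantities tends to zero. The law of large numbers and the Cauchy–Schwarz inequality then give
$$
\zeta:=\frac1{n_0}\sum_j(\widehat y_j-\beta_*^\top V_j)V_j-\mathrm E[rV]\ \to\ 0 .
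$$
For large $n$, $\beta_*$ belongs to the constraint set. Put $\delta=\widehat\beta-\beta_*$. The first-order conditions for $\widehat\beta$ and for $\beta_*$ give, respectively,
$$
\delta^\top\widehat\Sigma\delta\le\delta^\top\bigl(\zeta+\mathrm E[rV]\bigr)
\qquad\text{and}\qquad
\delta^\top\mathrm E[rV]\le0 .
$$
On $\Omega'$ it follows that $\|\delta\|_\Sigma^2\le2\delta^\top\zeta$. Because $\zeta$ lies in the range of $\Sigma$, we obtain $\|\delta\|_\Sigma=O(|\zeta|)$. This proves (13).

**Power of $\phi_n^\star$.** Averages now run over the $m_1$ points in (4). Apply (8) conditionally on the pilot sample, with $\tau=\|\widehat\beta\|_\Sigma^2/(\alpha^2m_1)$. The constraint on $\widehat\beta$ bounds $\tau$ by a constant, and $\tau\to0$ in probability by (13). Thus, for a constant $C'$,
$$
m_1\mathrm E\bigl(\alpha e-\alpha-\widehat\beta^\top\bar V\bigr)^2\le C'\,\mathrm E\bigl[\tau\|\widehat\beta\|_\Sigma^2\bigr]\to0,
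$$
where the limit uses the uniform integrability of $\|\widehat\beta\|_\Sigma^2$. Moreover,
$$
m_1\mathrm E\bigl\{(\widehat\beta-\beta_*)^\top\bar V\bigr\}^2=\mathrm E\|\widehat\beta-\beta_*\|_\Sigma^2\to0 .
$$
Lemma 6 therefore applies with $b=\alpha e$ and $\beta=\beta_*$. Since $m_1/n\to1$, we conclude that $n\operatorname{Loss}(\phi_n^\star)\to\kappa v_*/2$. ∎
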